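# A Determinantal Description of Discrete Naive Bayes Models up to Bounded Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Naive Bayes model with $s$ hidden classes satisfies simple equations: all the flattenings of its distributions have rank at most $s$. Its other equations and its inequalities are unknown for general $s$. We show that they account for only a bounded amount of likelihood. Whatever the number of variables and of their values, a distribution satisfying the rank equations lies within Kullback–Leibler divergence $O(\log^2 s)$ of the model with $s$ classes, and within $3\log s$ of the model with $s^2$ classes. No fixed number of classes gives a bound below $\log s$, and $s-1$ classes give no bound at all. Our derivations start from a result on arbitrary distributions, which determines within a factor $5$ the optimal penalized fit of a Naive Bayes model, using only the entropies of random marginals.

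## 1 Introduction

A Bayesian network model with hidden variables is a semi-algebraic set (see [Geiger *et al.*, 2001]). The constraints defining it could be used to select a model without estimating its parameters, but they are rarely known.

Consider the Naive Bayes model $NB_s$ with $s$ hidden classes. Its Zariski closure is a secant variety [Garcia *et al.*, 2005]. For $s=2$, this variety is cut out by rank conditions on flattenings [Landsberg and Manivel, 2004]. The additional inequalities are studied in [Auvray *et al.*, 2006] and are identified with supermodularity in [Allman *et al.*, 2015]. For larger $s$, equations of bounded degree are known to exist [Draisma and Kuttler, 2014], but inequalities are available only in special cases, such as two variables and three classes [Kubjas *et al.*, 2015]. A simple exact description is unlikely, since membership is NP-hard already for two variables [Vavasis, 2009].

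On the other hand, the rank conditions are explicit for every $s$. They define a larger model $FL_s$. For model selection, what matters is how much better $FL_s$ can explain a distribution than $NB_s$. The difference could be expected to grow with the number $n$ of variables. Indeed, the bounds on tensor rank derived from flattenings in [Draisma *et al.*, 2011] are exponential in $n$, and some distributions in $FL_2$ need $2^{n-1}$ classes to be represented exactly. We prove that the difference in expected log-likelihood does not grow:

$$\min_{q\in NB_s}D(p\|q)\le 8(\log s+5)^2\qquad\text{for all }p\in FL_s. \tag{1}$$

The closest earlier work comes from information theory. Conditioning on a few random variables makes most small marginals nearly independent ([Montanari, 2008], [Raghavendra and Tan, 2012]). Distributions of small dual total correlation [Austin, 2020], or whose log-density has a gradient of low complexity [Eldan, 2018], are mixtures of nearly independent ones in a transportation distance. These approximation errors are measured on small marginals or per variable, whereas (1) bounds the divergence of the whole joint distribution. To our knowledge, no bound independent of $n$ was known for general $s$.

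Section 2 defines the models. Section 3 constructs a hidden class for an arbitrary distribution and shows that it is optimal within a constant factor. Section 4 proves (1), together with lower bounds, and section 5 concludes. Three lemmas are proved in the appendix.

## 2 Naive Bayes models and flattenings

Let $X=(X_1,\dots,X_n)$ be random variables with finitely many values. The model $NB_s$ consists of the distributions

$$q(x)=\sum_{t=1}^s\omega_t\prod_{i=1}^n\theta_{t,i}(x_i), \tag{2}$$

where $\omega$ and the $\theta_{t,i}$ are probability vectors.

For $S\subseteq[n]=\{1,\dots,n\}$, the *flattening* of $p$ along $S$ is the matrix $p(x_S,x_{S^c})$, with rows indexed by $x_S$ and columns by $x_{S^c}$. Let $FL_s$ be the set of distributions whose flattenings all have rank at most $s$. It is defined in the simplex by the vanishing of minors of order $s+1$. It contains $NB_s$, and also every distribution that is a limit of expressions (2) with signed or complex parameters.

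### 2.1 Illustration

Let $p_s$ be the uniform distribution on

$$\{x\in(\mathbb Z/s\mathbb Z)^n : x_1+\dots+x_n=0\}. \tag{3}$$

A row of a flattening depends only on $\sum_{i\in S}x_i$, so $p_s\in FL_s$. No two points of (3) differ in a single coordinate. Hence, a product distribution supported in (3) is a point mass, and an exact representation of $p_s$ needs $s^{n-1}$ classes.

For $n\ge3$, the variables of $p_2$ are pairwise independent, and $p_2$ satisfies constraints (76) to (79) of [Auvray *et al.*, 2006] without belonging to $NB_2$. The case analysis behind theorem 4.1 of that paper omits the distributions that are pairwise but not mutually independent. We do not use that theorem.

### 2.2 Notations

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and Kullback–Leibler divergence, and we set $D(p,NB_s)=\min_{q\in NB_s}D(p\|q)$. Unless stated otherwise, $X$ has distribution $p$.

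A *hidden variable* is a random variable $Z$ with finitely many values, jointly distributed with $X$. Random subsets of $[n]$ are always independent of $X$. An expression such as $\mathbb E\,H(X_S)$ is computed for each fixed $S$ and then averaged.

### 2.3 An alternative expression of the divergence

The conditional total correlation of $X$ given a hidden variable $Z$ is

$$C(X|Z)=\sum_iH(X_i|Z)-H(X|Z)=\sum_iH(X_i|Z)-H(X)+I(X;Z). \tag{4}$$

It gives the following standard expression of the divergence:

$$D(p,NB_s)=\min\{C(X|Z): Z\text{ has at most }s\text{ values}\}. \tag{5}$$

Indeed, $C(X|Z)$ is the divergence of the law of $(X,Z)$ from $P(z)\prod_iP(x_i|z)$. If $q_Z$ is the Naive Bayes distribution obtained by summing this product over $z$, marginalisation gives

$$D(p\|q_Z)\le C(X|Z). \tag{6}$$

Conversely, let $q\in NB_s$ with $D(p\|q)<\infty$, and draw $Z$ from the posterior $q(z|X)$. Then $D(p\|q)$ is the divergence of the law of $(X,Z)$ from $\omega_z\prod_i\theta_{z,i}(x_i)$, which is at least $C(X|Z)$.

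## 3 Construction of a hidden class

In this section, $p$ is arbitrary. Let $M\ge2$ be an integer, and assign each index independently and uniformly to one of $M$ blocks $B_1,\dots,B_M$. Define

$$T_M(p)=\mathbb E\sum_{a=1}^MH(X_{B_a})-H(X). \tag{7}$$

This quantity involves no hidden variable. For example, $T_2$ is the average of $I(X_S;X_{S^c})$ over all subsets $S$.

**Theorem 3.1** *For every $p$ and every $M\ge2$, there is a hidden variable $Z$ such that*

$$I(X;Z)\le\frac4M\,T_M,\qquad \sum_iH(X_i|Z)\le H(X)+T_M. \tag{8}$$

*Moreover,*

$$T_M\le\inf_Z\big(C(X|Z)+(M-1)I(X;Z)\big)\le5\,T_M. \tag{9}$$

Let $S_t$ contain each index independently with probability $t$, and let $h(t)=\mathbb E\,H(X_{S_t})$. This is a polynomial with $h(0)=0$ and $h(1)=H(X)$. Differentiating with respect to each inclusion probability, we obtain

$$h'(t)=\sum_i\mathbb E\,H(X_i|X_{S_t\setminus\{i\}}). \tag{10}$$

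Conditioning reduces entropy, so $h$ is concave. This is a form of the inequalities of [Han, 1978]. Since $T_M=Mh(1/M)-h(1)$, it follows that

$$h'(1/M)\le Mh(1/M)=H(X)+T_M. \tag{11}$$

For disjoint sets $S$ and $U$, a *copy of $X_U$ given $X_S$* is a hidden variable $R$ with

$$P(R=u\mid X=x)=P(X_U=u\mid X_S=x_S).$$

The pair $(X_S,R)$ has the law of $(X_S,X_U)$, and $I(X;R)=I(X_S;X_U)$.

Such copies appear in [Zhang and Yeung, 1998]. The construction of [Austin, 2020] amounts to taking one copy of a small block and giving up on the variables of that block. We use two copies, so that no variable is given up.

### 3.1 The upper bound

Let $\delta=1/M$ and let $S$ be a uniformly random subset of $[n]$. Form $U\subseteq S^c$ and $U'\subseteq S$ by keeping each index independently with probability $2\delta$. Let $R$ be a copy of $X_U$ given $X_S$, and $R'$ a copy of $X_{U'}$ given $X_{S^c}$, drawn independently given $X$ and the sets. We choose

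$$Z=(S,U,U',R,R').$$

Fix the three sets. The entropy of $X_i$ given $(R,R')$ is at most $H(X_i|X_U)$ if $i\in S$, and at most $H(X_i|X_{U'})$ otherwise. Given the side on which $i$ lies, the conditioning set has the law of $S_\delta\setminus\{i\}$. Hence $\sum_iH(X_i|Z)\le h'(\delta)$, and (11) gives the second inequality of (8).

By the conditional independence of the two copies, we have

$$I(X;Z)\le\mathbb E\big[I(X_S;X_U)+I(X_{S^c};X_{U'})\big]=2\big(h(\delta)+h(\tfrac12)-h(\tfrac12+\delta)\big). \tag{12}$$

Concavity yields

$$h(\tfrac12+\delta)-h(\tfrac12)\ge2\delta\big(h(1)-h(\tfrac12)\big)\ge2\delta h(1)-h(\delta).$$

Therefore $I(X;Z)\le4(h(\delta)-\delta h(1))=4T_M/M$, and (8) holds. By (4), the expression minimised in (9) equals $\sum_iH(X_i|Z)-H(X)+M\,I(X;Z)$. For our choice of $Z$, this is at most $5T_M$.

### 3.2 The lower bound

For every hidden variable $Z$ and every block $B$, we have

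$$H(X_B)\le H(X_B|Z)+I(X;Z)\le\sum_{i\in B}H(X_i|Z)+I(X;Z).$$

Summing over the $M$ blocks and subtracting $H(X)$ gives the first inequality of (9). ■

### 3.3 Two consequences

These two consequences are not used in section 4.

First, the hidden class can be given a small entropy:

$$T_2\le\inf_Z\big(C(X|Z)+H(Z)\big)\le13\,T_2+6. \tag{13}$$

The lower bound follows from (9). For the upper bound, take $Z$ as in (8) with $M=2$. By the strong functional representation lemma [Li and El Gamal, 2018], we can write $Z=g(X,V)$, where $V$ is independent of $X$ and, in bits,

$$H(Z|V)\le I(X;Z)+\log_2(I(X;Z)+1)+4.$$

In nats, this gives $H(Z|V)\le3I(X;Z)+3\le6T_2+3$. Let $Z_v=g(X,v)$. The average over $v$ of $C(X|Z_v)+H(Z_v)$ equals

$$\sum_iH(X_i|Z,V)-H(X)+2H(Z|V)\le13T_2+6.$$

Second, let $\bar d$ be the transportation distance for the normalised Hamming metric. Theorem A of [Austin, 2020] concerns the dual total correlation $K=H(X)-\sum_iH(X_i|X_{[n]\setminus\{i\}})$. It provides $Z$ with $I(X;Z)\le K$ whose conditional laws are on average within $2(K/n)^{1/3}$ of product distributions for $\bar d$.

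We have $T_2\le K$, because $H(X_S|X_{S^c})\ge\sum_{i\in S}H(X_i|X_{[n]\setminus\{i\}})$ for every $S$. Moreover, $\bar d(\nu,\mu)\le\sqrt{D(\nu\|\mu)/(2n)}$ whenever $\mu$ is a product distribution [Marton, 1996]. Theorem 3.1 gives $I(X;Z)\le2T_2$ and $C(X|Z)\le3T_2$, and thus the average distance

$$\sqrt{3T_2/(2n)}. \tag{14}$$

At the price of a factor $2$ in the information, the exponent improves from $1/3$ to $1/2$ and $K$ is replaced by $T_2$. For $p_2$, we have $K=(n-1)\log2$ but $T_2\le\log2$.

## 4 A description of $NB_s$ up to bounded divergence

We now control the number of classes itself.

**Theorem 4.1** *For any number of variables, with any finite sets of values, every $p\in FL_s$ satisfies*

$$D(p,NB_{s^2})\le3\log s, \tag{15}$$

$$D(p,NB_s)\le8(\log s+5)^2. \tag{16}$$

*Conversely, for $n\ge2$ variables with $s\ge2$ values each, there are $p,p'\in FL_s$ such that*

$$D(p,NB_r)\ge\log s-\frac{\log r}{n-1}\quad\text{for all }r\ge1, \tag{17}$$

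$$D(p',NB_{s-1})\ge(n-1)\log\frac s{s-1}. \tag{18}$$

Thus (15) is optimal up to the factor $3$, and the number of classes in (16) cannot be reduced.

Throughout this section, $L=\log s$. The rank conditions enter through two lemmas, proved in the appendix.

**Lemma 4.2** *Let $p\in FL_s$. For each $U\subseteq[n]$, there is a distribution $m_U$ such that*

$$p(x_U|x_S)\le s\,m_U(x_U) \tag{19}$$

*whenever $S\cap U=\emptyset$ and $p(x_S)>0$. Consequently, $I(X_S;X_U)\le L$, and every distribution $\nu$ on the same space satisfies*

$$T_M(\nu)\le D(\nu\|p)+(M-1)L. \tag{20}$$

**Lemma 4.3** *Let $p\in FL_s$, let $R$ be a copy of $X_{S^c}$ given $X_S$, and let $A\subseteq[n]$. There is a hidden variable $Z$ with at most $s$ values such that*

$$\sum_{i\in A}H(X_i|Z)\le\sum_{i\in A}H(X_i|R).$$

### 4.1 $s^2$ classes

By (10), (11) and (20) with $\nu=p$ and $M=2$, some set $S$ satisfies

$$\sum_{i\in S}H(X_i|X_{S^c})+\sum_{i\notin S}H(X_i|X_S)\le h'(\tfrac12)\le H(X)+L.$$

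Apply lemma 4.3 with $A=S$, and again with $S$ and $S^c$ exchanged. Draw the two resulting variables independently given $X$, and let $W$ be their pair. Then $W$ has at most $s^2$ values, and

$$\sum_iH(X_i|W)\le H(X)+L. \tag{21}$$

Since $I(X;W)\le2L$, equations (4) and (5) give (15).

### 4.2 $s$ classes

To obtain $s$ classes, we may apply lemma 4.3 only once, with $A=[n]$. We must therefore show that a copy drawn from $X_S$ alone also predicts the variables outside $S$.

We regard the indices in $S$ as a training sample and the others as a test sample. The copy carries little information on which indices were used for training, so its performance transfers. This idea comes from the conditional mutual information method of [Steinke and Zakynthinou, 2020]. The logarithmic loss is unbounded, however, and the error must not depend on $n$. The following lemma, proved in the appendix, handles both points.

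**Lemma 4.4** *Let $\varepsilon$ be uniform on $\{-1,1\}^A$, and let $V$ be a random variable with finitely many values such that, for some distribution $m$,*

$$P(\varepsilon=e,V=v)\le s\,2^{-|A|}m(v). \tag{22}$$

*Then $\sum_{i\in A}I(\varepsilon_i;V)\le L$. Moreover, let $\rho\ge0$ and $(\ell_i)_{i\in A}$ be functions of $V$ such that*

$$\ell_i\le\rho,\qquad\mathbb E\,e^{-\ell_i}\le1,\qquad P(\rho>t)\le s^2e^{-t}\quad(t\ge0). \tag{23}$$

*Then*

$$\mathbb E\sum_{i\in A}\ell_i\le4\,\mathbb E\sum_{i:\,\varepsilon_i=-1}\ell_i+4(L+2)^2. \tag{24}$$

Let $W$ be as in (21). Independently of $(X,W)$, assign each index independently and uniformly to one of three blocks, and call the partition $\pi=(S,U,G)$. Given $(\pi,X,W)$, draw $R=(R_U,R_G)$ from $p(x_{S^c}|X_S)$. Write $H_\pi$ for entropies at fixed $\pi$, and define

$$a=\mathbb E\sum_{i\in S}H_\pi(X_i|R_U),\qquad b=\mathbb E\sum_{i\in G}H_\pi(X_i|R_U).$$

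We predict the variables in $S\cup G$ from $R_U$, and those in $U$ from $R_G$. The blocks $U$ and $G$ play symmetric roles, so

$$\mathbb E\sum_iH_\pi(X_i|R)\le a+2b. \tag{25}$$

At fixed $\pi$, the pair $(X_S,R_U)$ has the law of $(X_S,X_U)$. Hence $a=h'(1/3)/3$. By (11), lemma 4.2 and the inequality $h(1/3)\ge h(1)/3$, we have

$$\tfrac13H(X)-L\le\mathbb E\,H(X_S|X_U)\le a\le\tfrac13H(X)+\tfrac23L. \tag{26}$$

Let us now define the losses. Put $Y=(U,R_U)$. This variable includes the set $U$, but not the division of $U^c$ into $S$ and $G$. For $i\notin U$, let

$$\alpha_i=P(X_i|Y),\qquad\beta_i=P(X_i|Y,W),\qquad\ell_i=\log\frac{\beta_i}{\alpha_i}.$$

These probabilities refer to the whole experiment, with $\pi$ random, and are evaluated at the observed values. Let $Q=\mathbb E\sum_{i\notin U}\ell_i$.

At fixed $\pi$, the law of $X_i$ given $Y$ is a predictor that depends only on $R_U$. An entropy is at most the corresponding cross-entropy, so

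$$a+b\le-\mathbb E\sum_{i\notin U}\log\alpha_i=Q-\mathbb E\sum_{i\notin U}\log\beta_i\le Q+\frac23\sum_iH(X_i|W).$$

The last step uses the independence of $U$ and $(X,W)$. Together with (21) and (26), this gives

$$a+2b=2(a+b)-a\le H(X)+2Q+\tfrac73L. \tag{27}$$

It remains to bound $Q$. Condition on $U$, and take $A=U^c$ and $V=(X,W,R_U)$. Let $\varepsilon_i=-1$ for $i\in S$ and $\varepsilon_i=1$ for $i\in G$. By (19), condition (22) holds with $m(x,w,u)=P(x,w)\,m_U(u)$.

Let $\rho=-\log P(W|Y)$. The three conditions (23) hold as follows.

- We have $\alpha_i\ge P(W|Y)\beta_i$, so $\ell_i\le\rho$.
- Given $(Y,W)$, the expectation of $\alpha_i/\beta_i$ is at most $\sum_{x_i}P(x_i|Y)=1$.
- The variable $W$ has at most $s^2$ values, so $P(\rho>t\mid Y)\le s^2e^{-t}$.

Applying lemma 4.4 and averaging over $U$, we obtain

$$Q\le4\,\mathbb E\sum_{i\in S}\ell_i+4(L+2)^2. \tag{28}$$

We bound the two parts of $\sum_{i\in S}\ell_i$ separately. Comparing cross-entropy with entropy again, and using (26), we have

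$$-\mathbb E\sum_{i\in S}\log\beta_i\ge\mathbb E\,H_\pi(X_S|R_U,W)\ge\mathbb E\,H(X_S|X_U)-2L\ge\tfrac13H(X)-3L. \tag{29}$$

For the other part, keep $U$ fixed and let $i\notin U$. Whatever $S$ is, $R_U$ has the law of $X_U$. Hence $\varepsilon_i$ is uniform given $R_U$. The law of $X_i$ given $R_U$ is therefore $P_i=(P_i^-+P_i^+)/2$, where $P_i^\pm$ is its law given $R_U$ and $\varepsilon_i=\pm1$. Moreover, $P_i^-$ is the distribution $p(x_i|x_U)$ at $x_U=R_U$. It follows that

$$\begin{aligned}-\mathbb E\big[\mathbf 1_{i\in S}\log\alpha_i\big]&=\tfrac12H(X_i|X_U)+\tfrac12\mathbb E\,D(P_i^-\|P_i)\\&\le\tfrac12H(X_i|X_U)+I(\varepsilon_i;X_i|R_U).\end{aligned}$$

The last term is at most $I(\varepsilon_i;V)$. We sum over $i$, use the first assertion of lemma 4.4, and average over $U$. With (26), this yields

$$-\mathbb E\sum_{i\in S}\log\alpha_i\le a+L\le\tfrac13H(X)+\tfrac53L. \tag{30}$$

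By (29) and (30), we have $\mathbb E\sum_{i\in S}\ell_i\le5L$. Hence (28) gives $Q\le20L+4(L+2)^2$.

Finally, by (25) and (27), some partition $\pi$ satisfies

$$\sum_iH_\pi(X_i|R)\le H(X)+2Q+\tfrac73L.$$

Apply lemma 4.3 to this partition with $A=[n]$. The resulting $Z$ has at most $s$ values, so $I(X;Z)\le L$. By (4),

$$C(X|Z)\le2Q+\tfrac{10}3L\le8L^2+76L+32\le8(L+5)^2.$$

Equation (5) now gives (16).

### 4.3 Lower bounds

Take $p=p_s$ from section 2.1. Any $n-1$ of its variables are independent, so $\sum_{i\ne j}I(X_i;Z)\le I(X;Z)$ for every $j$ and every hidden variable $Z$. Summing over $j$ gives $\sum_iI(X_i;Z)\le\frac n{n-1}I(X;Z)$. Since $\sum_iH(X_i)-H(X)=L$, we obtain

$$C(X|Z)=L+I(X;Z)-\sum_iI(X_i;Z)\ge L-\frac{I(X;Z)}{n-1}.$$

Together with (5), this proves (17).

Next, let $p'\in NB_s$ be uniform on the $s$ constant vectors. If $Z$ has at most $s-1$ values, then

$$C(X|Z)=(n-1)H(X_1|Z)\ge(n-1)\big(\log s-\log(s-1)\big).$$

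This proves (18) and completes the proof of theorem 4.1. ■

### 4.4 Distributions outside $FL_s$

In model selection, the distribution $\nu$ that generates the data need not belong to either model. Theorem 3.1 and equations (4), (6) and (20) immediately give a comparison in this case.

**Corollary 4.5** *Let $\nu$ be any distribution, let $M\ge2$, and put*

$$\Delta=\min_{p\in FL_s}D(\nu\|p)+(M-1)\log s.$$

*For $X$ with distribution $\nu$, there is a hidden variable $Z$ such that*

$$D(\nu\|q_Z)\le\Big(1+\frac4M\Big)\Delta,\qquad I(X;Z)\le\frac{4\Delta}M.$$

This statement bounds the information carried by the class rather than its number of values.

## 5 Conclusion

We first showed that the entropies of random marginals determine, within a constant factor, the optimal information-penalized fit of a Naive Bayes model. We then showed that the minors of order $s+1$ of the flattenings describe $NB_s$ up to a divergence depending only on $s$. For a distribution satisfying these equations, imposing all the other equations and inequalities of $NB_s$ costs at most $8(\log s+5)^2$ in expected log-likelihood per observation, however many variables are observed.

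This description is approximate, and (17) shows that the flattenings cannot give an exact one. Two questions remain open. With exactly $s$ classes, our bounds on the worst divergence are $\log s$ and $O(\log^2s)$, and we have not determined its order. We also do not know whether corollary 4.5 holds with a number of classes depending only on $s$ and $M$.

## 6 Appendix

**Proof of lemma 4.2.** The distributions $p(\cdot|x_{U^c})$ span a space of dimension $r\le s$. Choose $r$ of them, $v_1,\dots,v_r$, whose determinant in a fixed basis of this space has the largest absolute value. By Cramer's rule, each of these distributions equals $\sum_tc_tv_t$ with $|c_t|\le1$. It is thus bounded entrywise by $r\,m_U$, where $m_U=\frac1r\sum_tv_t$. For $S\subseteq U^c$, the distribution $p(\cdot|x_S)$ is a mixture of the $p(\cdot|x_{U^c})$. This proves (19), and

$$I(X_S;X_U)\le\mathbb E\,D\big(p(\cdot|X_S)\,\|\,m_U\big)\le L.$$

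Given a partition $B_1,\dots,B_M$, the chain rule and (19) give $p\le s^{M-1}m$, where

$$m(x)=p(x_{B_1})\prod_{a\ge2}m_{B_a}(x_{B_a}).$$

The blocks are independent under $m$. Hence, with entropies computed under $\nu$,

$$D(\nu\|p)+(M-1)L\ge D(\nu\|m)\ge\sum_aH(X_{B_a})-H(X).$$

Averaging over the partition gives (20). ■

**Proof of lemma 4.3.** We use the classical support reduction argument (see [Ahlswede and Körner, 1975]), with the rank in place of the alphabet size. For each value $u$ of positive probability, the law of $X$ given $R=u$ is

$$P_u(x)=P(X_S=x_S\mid X_{S^c}=u)\;p(x_{S^c}|x_S),$$

read as $0$ when $p(x_S)=0$. The first factor is a multiple of a column of the flattening along $S$, and the second does not depend on $u$. Hence, the $P_u$ span a space of dimension at most $s$.

Consider the set of weights $\omega\ge0$ such that $\sum_u\omega_uP_u=p$. Such weights sum to $1$, so this set is a polytope, and it contains the law of $R$. The linear function

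$$\omega\mapsto\sum_u\omega_u\sum_{i\in A}H(X_i|R=u)$$

attains its minimum at a vertex. At a vertex, the $P_u$ with $\omega_u>0$ are linearly independent, so there are at most $s$ of them. It suffices to define $Z$ by $P(X=x,Z=u)=\omega_uP_u(x)$. ■

**Proof of lemma 4.4.** The $\varepsilon_i$ are independent, so $\sum_iI(\varepsilon_i;V)\le I(\varepsilon;V)$. This is at most the divergence of the law of $(\varepsilon,V)$ from the product $2^{-|A|}m(v)$, which is at most $L$ by (22).

For every real $t$, we have

$$t^2\le\big(2+\max(t,0)\big)\big(t-1+e^{-t}\big). \tag{31}$$

For $t\le0$, this follows from the series of $e^{-t}$. For $t\ge0$, the difference between the two sides is $t-2+(2+t)e^{-t}$. It vanishes at $0$, and its derivative $1-(1+t)e^{-t}$ is nonnegative.

Put $Q=\mathbb E\sum_i\ell_i$ and $\sigma^2=\sum_i\ell_i^2$. By (23) and (31),

$$\mathbb E\,\frac{\sigma^2}{2+\rho}\le\sum_i\mathbb E\big(\ell_i-1+e^{-\ell_i}\big)\le Q. \tag{32}$$

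Let $\xi$ be the positive part of $\sigma^{-1}\sum_i\varepsilon_i\ell_i$, with $\xi=0$ when $\sigma=0$. Set $\ell_i=0$ at the values of $V$ of probability zero. Under the product law $2^{-|A|}m(v)$, the signs are independent of the $\ell_i$, and Hoeffding's inequality bounds the probability of $\xi^2>t$ by $e^{-t/2}$. By (22), the actual probability is at most $se^{-t/2}$.

Let $\eta$ be an exponential variable of mean $1$, so that $\mathbb E\,\eta^2=2$. The tail bounds show that $\xi^2$ is stochastically dominated by $2(L+\eta)$, and $\rho$ by $2L+\eta$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\xi^2(2+\rho)\big]\le2(L+\sqrt2)(2L+2+\sqrt2)\le4(L+2)^2. \tag{33}$$

Since

$$\sum_i\varepsilon_i\ell_i\le\xi\sigma\le\frac{\xi^2(2+\rho)}2+\frac{\sigma^2}{2(2+\rho)},$$

equations (32) and (33) yield

$$Q-2\,\mathbb E\sum_{i:\,\varepsilon_i=-1}\ell_i=\mathbb E\sum_i\varepsilon_i\ell_i\le2(L+2)^2+\frac Q2.$$

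This is (24). ■
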